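# THE EXACT COST OF APPROXIMATELY SUFFICIENT GRAPH EXPLANATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An explanation of a graph usually omits some information about its label, and a learner that shares labels within explanation classes pays for the omission. Let $d$ be the VC dimension of a binary class $\mathcal H$ across the classes of an explanation map $T$. If $I(Y;X\mid T)\le\kappa$, pooled ERM is known to come within $3\sqrt{\kappa/2}+\epsilon$ of the best risk in $\mathcal H$ from $O((d+\log(1/\delta))/\epsilon^2)$ labels. We improve the approximation cost, the sample size, and the assumption. The optimal cost is an explicit function $\Phi(\kappa)\le\sqrt{\kappa/2}$, and no class of infinite VC dimension admits a smaller one. For $d\ge2$ and $\kappa$ bounded away from $\log2$, the minimax number of labels for excess risk $\Phi(\kappa)+\epsilon$ is
$$\Theta\left(\frac{d+\log(1/\delta)}{\epsilon(\epsilon+\sqrt\kappa)}\right),$$
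which grows as $1/\epsilon$ for each fixed $\kappa>0$. The upper bound needs only that every set of $O(d)$ classes discards at most $\kappa$ nats. The total loss over all classes is unrestricted. The proof shows that each hypothesis can be compressed outside $O(d)$ exceptional classes, and it pools labels only inside exceptional classes.

## 1 INTRODUCTION

A functional group can account for much of a molecule's activity while the surrounding scaffold still has some effect. Sharing labels among molecules with the same group saves measurements, but it also gives up the signal in the scaffold. How much accuracy must a learner lose when its explanations are imperfect, and how many labels does it need to reach that limit?

The closest guarantee is Theorem 3.1 of Anonymous (2027), which extends results for deterministic or nearly deterministic labels (Shao et al., 2022; Zheng et al., 2024). If the explanation discards at most $\kappa$ nats, their pooled ERM has, with probability $1-\delta$, excess risk at most
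$$3\sqrt{\kappa/2}+C\sqrt\rho,\qquad \rho=\frac{d+\log(1/\delta)}{m}, \tag{1}$$
from $m$ labels. They show that the dependence on $d/m$ is optimal at $\kappa=0$. They give no lower bound for positive $\kappa$.

For positive $\kappa$, neither term of (1) is optimal. We obtain excess risk at most $\sqrt{\kappa/2+C\rho}$, so discarded information and estimation error add under one square root. Moreover, $\kappa$ only has to bound the information discarded by the worst $O(d)$ classes.

Three difficulties arise. First, pooling every class erases background signal that could have been learned, while fitting without pooling fails when $\mathrm{VC}(\mathcal H)=\infty$. Second, covers obtained from sample compression introduce logarithmic factors. Third, an ordinary uniform deviation bound, or even a validation step, costs order $m^{-1/2}$ and would destroy the faster rate.

Our learner, chained pooling, handles these in turn. A minimax argument reconstructs each hypothesis outside $O(d)$ classes. Reconstructions at geometrically improving accuracies are chained to remove logarithms. Finally, the estimation cost is made proportional to the norm of a comparison score. A large norm lowers the approximation cost enough to pay for it. The contributions are as follows.

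- Chained pooling has excess risk at most $\Phi(\kappa)+C\rho/\sqrt{\kappa+\rho}$ without knowing $\kappa$. Only $O(d)$ classes count toward $\kappa$.
- The function $\Phi$ is exactly optimal. The second term and the number of counted classes are optimal up to constant factors.
- At the price of logarithms, a risk-dependent bound charges only for the Bayes decisions lost in $O(d)$ classes.

## 2 Explanation Classes and Discarded Information

Let $(X,Y)\sim P$, where $X\in\mathcal X$ is a graph and $Y\in\{-1,+1\}$. A score $f:\mathcal X\to[-1,1]$ predicts $+1$ with probability $(1+f)/2$ and has risk
$$R(f)=\tfrac12\big(1-\mathbb E[Yf(X)]\big).$$
For a nonempty class $\mathcal H$ of binary classifiers, put $R^*_{\mathcal H}=\inf_{h\in\mathcal H}R(h)$. We write $\|\cdot\|$ for the $L_2(P)$ norm, and $C$ for universal constants that may change between occurrences.

**Keys and complexity.** A fixed map $T$ gives each graph an explanation key, and we abbreviate $T(X)$ to $T$. The dimension $\mathrm{VC}_T(\mathcal H)$ is the maximum size of a shattered set in which no key repeats (Shao et al., 2022). Throughout, $d\ge1$ is an integer upper bound on it. As in Anonymous (2027), all spaces are standard Borel, and the maps, selections, and suprema below are assumed measurable.

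**Information lost by a few classes.** Put $p_t=P(T=t)$, $\theta(x)=\mathbb E[Y\mid X=x]$, and $\theta_t=\mathbb E[Y\mid T=t]$. For finite sets $A$ of keys, define
$$K(A)=\sum_{t\in A}p_t\,I(Y;X\mid T=t),\qquad \kappa_k=\sup_{|A|\le k}K(A).$$
Information is measured in nats. Then
$$\kappa_k\le I(Y;X\mid T)\le\log2,\qquad \kappa_k\le k\,(\sup_tp_t)\log2. \tag{2}$$

**The approximation function.** Let
$$\psi(z)=\tfrac{1+z}2\log(1+z)+\tfrac{1-z}2\log(1-z).$$
For $0\le\kappa\le\log2$, define $\Phi(\kappa)\in[0,1/2]$ by $\psi(2\Phi(\kappa))=\kappa$. Thus a coin with head probability $1/2+\Phi(\kappa)$ has divergence $\kappa$ from a fair coin. Since $z^2/2\le\psi(z)\le z^2$,
$$\sqrt\kappa/2\le\Phi(\kappa)\le\sqrt{\kappa/2}. \tag{3}$$

## 3 Learning by Pooling within Exceptional Classes

### 3.1 Covering, Pooling, and Fitting

An *anchor* is a pair $(a,E)$ consisting of a binary classifier $a$ and a finite set $E$ of exceptional keys. It is meant to approximate a hypothesis on graphs whose keys lie outside $E$. Set
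$$r=\lceil\log(8/\delta)/d\rceil,\qquad D=rd,\qquad n=\lfloor m/4\rfloor,\qquad \alpha=D/n.$$
If $n<6D$, the learner returns a constant. Otherwise it splits the sample into four blocks of size $n$. The universal constants $M$ and $C_2$ below are fixed in Appendix A.

The inputs of the first block produce a list $\mathcal L_0$ of anchors by Lemma A.4. For each $(a_0,E_0)\in\mathcal L_0$ and $j\ge1$, take the first $M4^jD$ inputs of the second block with keys outside $E_0$, provided there are that many. Lemma A.3 turns these into a list $\mathcal L_j(E_0)$.

A *chain* of length $J\ge0$ consists of $(a_0,E_0)\in\mathcal L_0$ and anchors $(a_j,E_j)\in\mathcal L_j(E_0)$ for $1\le j\le J$. Write $F_j=E_0\cup\dots\cup E_j$ and $A_j=F_j\setminus F_{j-1}$. A *candidate* is a chain together with shared values in $[-1,1]$: one value $v(t)$ for each $t\in E_0$, and two values $v(t,\pm1)$ for each $t\in F_J\setminus E_0$. It defines $f_{-1}=0$ and, for $0\le j\le J$,
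$$f_j(x)=\begin{cases}v(T(x)),&T(x)\in E_0,\\ v(T(x),a_{i-1}(x)),&T(x)\in A_i,\ 1\le i\le j,\\ a_j(x),&T(x)\notin F_j.\end{cases} \tag{4}$$
Let $P_n$ and $\|\cdot\|_n$ be the empirical mean and $L_2$ norm on the third block, and put $\alpha_j=(j+1)^3\alpha$. Chained pooling returns $\hat f=f_J$ for a candidate maximizing
$$P_n(Yf_J)-\sum_{j=0}^J\mathrm{pen}_j(f_j-f_{j-1}),\qquad \mathrm{pen}_j(u)=C_2\big(\|u\|_n\sqrt{\alpha_j}+\alpha_j\big). \tag{5}$$
There are finitely many chains, so the maximum is attained. The fourth block is reserved for converting $\hat f$ to a binary classifier.

**Theorem 3.1** (Sharp learning from approximately sufficient explanations)**.** *There is a universal integer $C$ with the following property. Let $0<\delta<1/2$ and $\rho=(d+\log(1/\delta))/m$. For every $P$ and every $\kappa\in[0,\log2]$ with $\kappa_{Cd}\le\kappa$, chained pooling satisfies, with probability at least $1-\delta$,*
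$$R(\hat f)\le R^*_{\mathcal H}+\Phi(\kappa)+\frac{C\rho}{\sqrt{\kappa+\rho}}. \tag{6}$$
*If $\mathcal X$ is countable, (6) also holds for a deterministic classifier obtained by random rounding at training time. On any $\mathcal X$, thresholding gives a deterministic classifier at an additional cost of $C\sqrt{\log(1/\delta)/m}$.*

By (2), the theorem applies whenever $I(Y;X\mid T)\le\kappa$. By (3), the excess in (6) is at most $\sqrt{\kappa/2+C'\rho}$ for a universal $C'$. It is at most $\Phi(\kappa)+\epsilon$ once
$$m\ge C'\,\frac{d+\log(1/\delta)}{\epsilon(\epsilon+\sqrt\kappa)}. \tag{7}$$
The countable case includes finite graphs with discrete attributes.

Pooled ERM itself does not satisfy (6). Take $N$ equally likely keys, each containing infinitely many graphs, and let $Y=h_0(X)$ be balanced within each key. Let $\mathcal H$ contain all classifiers that differ from $h_0$ in at most one key. Then $d=1$, $\mathrm{VC}(\mathcal H)=\infty$, and $R^*_{\mathcal H}=0$. After observing every key, pooled ERM outputs a function of the key and has risk $1/2$. In contrast, (2) and (6) give risk $O(N^{-1/2}+\sqrt\rho)$.

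**Isolating the exceptional classes.** Suppose a weighting of the sample puts mass at most $1/(Cd)$ on each key. A draw of $O(d)$ points then repeats few keys, so the across-class dimension suffices to weakly learn any $h\in\mathcal H$. The minimax theorem gives one mixture of weak hypotheses that works for all such weightings. Its majority vote can fail in only $O(d)$ keys, since otherwise one failure from each of these keys would form an admissible weighting.

**Paying for estimation.** For the comparison candidate in the proof, put $\sigma=\|f_0\|$. When $\kappa\ge\rho$, its approximation cost is at most $\Phi(\kappa)-c\sqrt\kappa\,\sigma^2$ for a universal $c>0$. All remaining costs total $O(\sigma\sqrt\rho+\rho)$. The sum is at most $\Phi(\kappa)+O(\rho/\sqrt\kappa)$ for every $\sigma$. This argument needs the first anchor to be accurate *relative to the mass outside $E_0$*, which may be very small. Lemma A.4 supplies such an anchor.

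### 3.2 Matching Lower Bounds

The following bounds hold for all learners, including randomized learners that return scores.

**Theorem 3.2** (Optimality)**.**

*(a) Suppose $\mathrm{VC}(\mathcal H)=\infty$. For every $T$, $m$, $\kappa\in[0,\log2]$, $\xi>0$, and learner, some $P$ with $I(Y;X\mid T)\le\kappa$ makes the excess risk at least $\Phi(\kappa)-\xi$ with probability at least $1-\xi$.*

*(b) Fix $\bar\kappa\in(0,\log2)$. There is $c>0$, depending only on $\bar\kappa$, such that for each $d\ge2$ some pair $(\mathcal H,T)$ on a countable space has $\mathrm{VC}_T(\mathcal H)=d$ and the following property. If $\kappa\le\bar\kappa$, $\delta\le c$, and $\rho\le1$, then for every learner some $P$ with $I(Y;X\mid T)\le\kappa$ gives, with probability greater than $\delta$,*
$$R(\hat f)\ge R^*_{\mathcal H}+\Phi(\kappa)+\frac{c\rho}{\sqrt{\kappa+\rho}}.$$

*(c) For $k<d$, no learner attains (6) for all classes of dimension $d$ under the assumption $\kappa_k\le\kappa$ alone.*

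Hence (7) is the minimax sample complexity for $d\ge2$, $\kappa\le\bar\kappa$, and small $\epsilon,\delta$.

### 3.3 Risk-Dependent Rates without Sufficiency

A single level of anchors gives a bound that involves no information quantity. The largest cost of using one label per key on $k$ keys is
$$\Gamma_k=\sup_{|A|\le k}\ \frac12\sum_{t\in A}p_t\Big(\mathbb E\big[|\theta(X)|\mid T=t\big]-|\theta_t|\Big).$$

**Proposition 3.3** (Paying only for lost decisions)**.** *Let $\Lambda=(d+\log(1/\delta))\log^2(em)$ and $k_0=2^{18}d$. Some learner returns a deterministic classifier $\hat g$ such that, for every $P$, with probability at least $1-\delta$,*
$$R(\hat g)\le R^*_{\mathcal H}+\Gamma_{k_0}+C\left(\sqrt{\frac{(R^*_{\mathcal H}+\Gamma_{k_0})\Lambda}{m}}+\frac\Lambda m\right).$$

The risk-dependent bound of Anonymous (2027, equation (12)) has smaller logarithmic factors, but its approximation term is $3\Delta_T$, where $\Delta_T=\frac12\mathbb E|\theta(X)-\theta_T|$. We always have $\Gamma_{k_0}\le\Delta_T$. Also $\Gamma_{k_0}=0$ whenever some Bayes rule depends only on the key, even if that rule is outside $\mathcal H$.

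## 4 Related Work

**Invariances and explanations.** Shao et al. (2022) introduced the across-orbit dimension for invariant deterministic labels, and Zheng et al. (2024) applied it to graph explanations. The noisy model, the quantity $K(A)$, the decision cost underlying $\Gamma_k$, and our thresholding step come from Anonymous (2027). Their selective-sharing bound restricts the information cost to a gated set of keys, but it compares with a given fallback rather than with the best member of $\mathcal H$. Pinsker-type bounds on the Bayes risk lost by a representation are also known (Györfi et al., 2023). They compare population risks and do not involve a hypothesis class.

**Optimal and fast agnostic rates.** Mathiasen et al. (2026) obtain the optimal risk-dependent rate in terms of the ordinary VC dimension, and Zou (2026) determines the agnostic sample complexity of partial concept classes. Here the ordinary VC dimension may be infinite. The offset behind our $1/\epsilon$ rate resembles the gain from abstention in Bousquet & Zhivotovskiy (2021). In our setting the loss is unchanged, and the offset comes from the information inequality.

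**Compression, covers, and rounding.** Compression by majorities of weak hypotheses is due to Freund (1995), and we follow the minimax form of Moran & Yehudayoff (2016). Approximate compression appears in David et al. (2016) and Alon et al. (2026). Restricting the adversary to spread weights is the idea of the hard-core lemma (Impagliazzo, 1995); we spread weights over keys. Covers built from unlabeled data follow Hopkins et al. (2024), and the summation over scales is classical chaining (Dudley, 1978). Inputwise random rounding is used by Cotter et al. (2019), and Larsen et al. (2024) combine it with labels observed at frequent inputs.

## 5 Conclusion

The worst-case cost of an approximately sufficient explanation is exactly $\Phi(\kappa)$. Only $O(d)$ classes count toward $\kappa$, and for fixed $\kappa>0$ the limit is approached at rate $d/m$. These results are statistical. Chained pooling needs $d$ and $\delta$, has large constants, and searches exponentially many anchors. It remains open whether a learner making few weighted ERM calls attains (6), and whether $\kappa_{Cd}$ can be replaced by $\kappa_d$.

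## A PROOFS OF THE UPPER BOUNDS

Fix $s=128d$, $k_0=2^{18}d$, and $\gamma=1/250$. We use Chernoff's bound $\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$ for sums of independent Bernoulli variables. For finitely many adapted Bernoulli variables $\xi_i$ with conditional means $\pi_i$, we also use
$$\mathbb P\Big\{\sum_i\pi_i\ge2\sum_i\xi_i+2x\Big\}\le e^{-x}. \tag{8}$$
This follows from Markov's inequality, since each $e^{\pi_i/2-\xi_i}$ has conditional mean at most one.

### A.1 Compression outside Few Keys

Call a probability distribution on finitely many inputs *spread* if it gives each key mass at most $1/k_0$.

**Lemma A.1** (Weak learning under spread weights)**.** *Let $\nu$ be spread and $h\in\mathcal H$. There is a set of at most $s$ points in the support of $\nu$ such that every $g\in\mathcal H$ agreeing with $h$ on this set has $\nu(g\ne h)\le1/4$.*

*Proof.* We adapt double sampling (Blumer et al., 1989). Draw two independent samples of size $s$ from $\nu$. Let $B$ be the event that some $g\in\mathcal H$ agrees with $h$ on the first sample and disagrees at least $s/8$ times on the second. If the first sample lacks the claimed property, Chernoff's bound gives $B$ conditional probability at least $1/2$. It therefore suffices to show $\mathbb P(B)<1/2$.

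Let $Z$ be $2s$ minus the number of distinct keys drawn. Two draws share a key with probability at most $1/k_0$. Hence $\mathbb EZ\le2s^2/k_0=d/8$, and $\mathbb P(Z>d)\le1/8$.

If $Z\le d$, apply Sauer's lemma to one draw from each key and allow arbitrary values on the other draws. This bounds the number of patterns of $\mathcal H$ by $2^d(2es/d)^d<2^{11d}$. Now swap corresponding draws of the two samples independently with probability $1/2$. The swaps preserve $Z$, and a fixed pattern witnesses $B$ with probability at most $2^{-s/8}=2^{-16d}$. Thus $\mathbb P(B)\le1/8+2^{-5d}<1/2$. □

For each finite labeled set $S$, fix a hypothesis $h_S\in\mathcal H$ that is consistent with $S$ whenever a consistent one exists.

**Lemma A.2** (Compression with exceptions)**.** *For any inputs $x_1,\dots,x_N$, any $h\in\mathcal H$, and any integer $B\ge1$, there are labeled subsets $S_1,\dots,S_B$ of these inputs, each of size at most $s$, and a set $E$ of fewer than $k_0$ of their keys, such that $a=\mathrm{Maj}(h_{S_1},\dots,h_{S_B})$ satisfies*
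$$\big|\{i:a(x_i)\ne h(x_i),\ T(x_i)\notin E\}\big|\le Ne^{-B/8}.$$

*Proof.* If fewer than $k_0$ keys occur, put all of them in $E$. Otherwise the spread distributions on these inputs form a nonempty compact convex set. Consider the finitely many subsets $S$ of size at most $s$, labeled by $h$. By Lemma A.1 and the minimax theorem, some distribution $\Pi$ on these subsets satisfies
$$\mathbb E_{x\sim\nu}\,e(x)\le1/4\quad\text{for every spread }\nu,\qquad\text{where } e(x)=\Pi\{S:h_S(x)\ne h(x)\}.$$
Let $E$ be the set of keys containing an input $x_i$ with $e(x_i)>1/4$. If $|E|\ge k_0$, choose one such input from each key of $E$. The uniform distribution on the chosen inputs is spread and contradicts the display. Hence $|E|<k_0$.

Draw $S_1,\dots,S_B$ independently from $\Pi$. At each $x_i$ with key outside $E$, Hoeffding's inequality bounds the probability of a wrong or tied vote by $e^{-B/8}$. Some outcome has at most the expected number of errors. □

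**Lemma A.3** (Covers with exceptions)**.** *Let $N\ge q\ge d$ be integers and $\ell=\log(eN/q)$. Let $X_1,\dots,X_N$ be independent inputs, and let $\mu$ be the average of their laws. From these inputs one can compute a list of at most $e^{Cq\ell^2}$ anchors, each with $|E|\le k_0$. For each fixed $h\in\mathcal H$, with probability at least $1-e^{-3q\ell}$, some listed anchor satisfies*
$$\mu(a\ne h,\ T\notin E)\le Cq\ell^2/N.$$

*Proof.* We use the compression argument of Littlestone & Warmuth (1986). Put $B=\lceil8\ell\rceil$. A *description* consists of $B$ labeled index sets of size at most $s$ and one index set of size at most $k_0$. The former determine a majority $a$, and the keys of the latter determine $E$. List the anchors of all descriptions. For every $k$,
$$\sum_{i\le k}2^i\binom Ni\le(2N/q)^k(1+q/N)^N\le e^{k\ell+q}.$$
So there are at most $e^{Cq\ell^2}$ descriptions, and each uses at most $Cq\ell$ indices.

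Fix a description and condition on the inputs it uses. The set $W=\{a\ne h,\ T\notin E\}$ is then fixed. Suppose $N\mu(W)>C'q\ell^2$ for a large constant $C'$. The expected number of unused inputs in $W$ is at least $N\mu(W)-Cq\ell\ge C'q\ell^2/2$. By Chernoff's bound, this number is at most $q$ with probability at most $e^{-C'q\ell^2/16}$.

Choose $C'$ so that the union bound over descriptions is at most $e^{-3q\ell}$. Lemma A.2 provides a description whose set $W$ contains at most $Ne^{-\ell}\le q$ sample points. Outside the failure event, this description has $N\mu(W)\le C'q\ell^2$. □

We now fix a sufficiently large universal integer $M$. For $j\ge1$, Lemma A.3 with $q=D$ and $N=M4^jD$ then gives
$$\text{list size}\le e^{M(j+1)^2D},\qquad\text{error}\le\gamma2^{-j},\qquad\text{failure probability}\le e^{-3(j+1)D}. \tag{9}$$

### A.2 A First Anchor with Small Relative Error

**Lemma A.4** (Relative cover)**.** *There is a universal $C_1$ such that $n$ i.i.d. inputs yield a list $\mathcal L_0$ of at most $e^{C_1D}$ anchors, each with $|E|\le C_1d$. For each fixed $h\in\mathcal H$, with probability at least $1-e^{-D}$, some listed anchor satisfies*
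$$P(T\notin E)\le2C_1\alpha\qquad\text{or}\qquad P(a\ne h,\ T\notin E)\le\gamma P(T\notin E). \tag{10}$$

*Proof.* Split the inputs into $r$ streams of length $n'=\lfloor n/r\rfloor\ge n/(2r)$. From each stream we construct at most $e^{C_1d}$ anchors, one of which satisfies (10) with probability at least $1-e^{-d}$. Since $D=rd$, the union of these lists proves the lemma.

Let $k\ge k_0$ be a large universal multiple of $d$. Process a stream in two phases.

1. Accept each input with a new key until $k$ keys have been found. Let $S_i$ be the set of the first $i$ keys, and let $\mu_i$ be the law of $X$ given $T\notin S_i$.
2. For $i=0,\dots,k-1$, continue reading until an input with key outside $S_i$ appears, and accept it.

If the stream ends before both phases finish, return the single anchor $(1,S)$, where $S$ is the set of keys found in the first phase. Otherwise apply Lemma A.3, with $q=d$, to the $k$ inputs accepted in the second phase. For every classifier $a$ in the resulting list and every $i<k$, return $(a,S_i)$. The size bounds hold when $C_1$ is large in terms of $k/d$.

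*The stream ends early.* In this case every input read had conditional acceptance probability at least $P(T\notin S)$, and fewer than $2k$ inputs were accepted. By (8), the event that the stream ends early and $n'P(T\notin S)\ge4k+6d$ has probability at most $e^{-3d}$. Take $C_1d\ge4k+6d$. Outside that event, an early end gives the first alternative in (10).

*Both phases finish.* If $T$ is concentrated on fewer than $k$ keys, this case has probability zero. Otherwise extend the stream infinitely, so that both phases finish almost surely. It suffices to bound the failure probability for the extended stream. Put $\mu=k^{-1}\sum_{i<k}\mu_i$.

We first show that small sets of keys have small $\mu$-mass. Let $U$ consist of the $2k$ most probable keys, or of all atoms if there are fewer. If $t\notin U$ has positive mass and $i<k$, then $U\setminus S_i$ contains at least $k$ keys that are at least as probable as $t$. Hence $\mu_i(T=t)\le1/k$ for all $t\notin U$.

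For a fixed $A\subseteq U$ with $|A|\le k_0$, the $(i+1)$st new key belongs to $A$ with conditional probability $\mu_i(T\in A)$. This happens at most $k_0$ times. Apply (8) with $x=k_0\log(2ek/k_0)+3d$, and take a union bound over the at most $(2ek/k_0)^{k_0}$ sets $A$. With probability at least $1-e^{-3d}$, every set $E$ of at most $k_0$ keys satisfies
$$\mu(T\in E)\le\frac{3k_0+2k_0\log(2ek/k_0)+6d}{k}\le\frac\gamma2,$$
provided $k/d$ is large enough.

Given the first phase, the inputs accepted in the second are independent with laws $\mu_0,\dots,\mu_{k-1}$. Except with probability $e^{-3d}$, Lemma A.3 gives an anchor with $|E|\le k_0$ and
$$\mu(a\ne h,\ T\notin E)\le Cd\log^2(ek/d)/k\le\gamma/2.$$
Then $\mu(a\ne h)\le\gamma$, so $\mu_i(a\ne h)\le\gamma$ for some $i<k$. The anchor $(a,S_i)$ satisfies the second alternative in (10). The total failure probability for the stream is at most $3e^{-3d}\le e^{-d}$. □

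**Lemma A.5** (An accurate chain)**.** *Fix $h\in\mathcal H$. For a chain, write $Q=P(T\notin E_0)$ and $e_j=P(a_j\ne h,\ T\notin F_j)$. With probability at least $1-3e^{-D}$, some chain satisfies $e_J\le C\sqrt{Q\alpha}$ and either has $J=0$ or satisfies*
$$e_j\le\gamma2^{-j}Q\quad(0\le j\le J),\qquad \alpha\le4^{-J}Q. \tag{11}$$

*Proof.* Condition on the first block, and fix an anchor $(a_0,E_0)$ satisfying (10). If $Q\le\max\{2C_1,8M\}\alpha$, take $J=0$ and use $e_0\le Q\le C\sqrt{Q\alpha}$.

Otherwise $e_0\le\gamma Q$. Let $J\ge1$ be the largest integer with $2M4^JD\le Qn$. The second block contains at least $Qn/2$ inputs with keys outside $E_0$, except with probability $e^{-Qn/8}\le e^{-D}$. Given their number, these inputs are i.i.d. from the law of $X$ given $T\notin E_0$. Apply (9) for $1\le j\le J$. The failure probabilities sum to at most $e^{-D}$, and (11) follows. Maximality of $J$ gives $2^{-J}\le\sqrt{8M\alpha/Q}$, which bounds $e_J$. □

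### A.3 Fitting the Shared Values

**Lemma A.6** (Oracle inequality)**.** *For a sufficiently large universal $C_2$, with probability at least $1-e^{-D}$ given the first two blocks, every candidate satisfies*
$$\mathbb E[Yf_J]-\mathbb E[Y\hat f]\le C\sum_{j=0}^J\big(\|f_j-f_{j-1}\|\sqrt{\alpha_j}+\alpha_j\big).$$

*Proof.* By Lemma A.4 and (9), there are at most $e^{C(j+1)^3D}$ chains of length $j$. For each one, (4) shows that all possible increments $f_j-f_{j-1}$ are constant on the cells of a single partition with $k\le Cd$ cells. They are bounded by $2$ in absolute value.

Fix such a partition and $x>0$, and put $\beta=x/n$. On the space of cellwise constant functions, define the norm
$$\mathcal N(u)=\|u\|\sqrt\beta+\|u\|_\infty\beta.$$
For fixed $u$, Bernstein's inequality bounds both $|(P_n-P)(Yu)|$ and $|(P_n-P)u|$ by $2\mathcal N(u)$, except with probability $4e^{-x}$. The unit ball of $\mathcal N$ has a $1/2$-net of size at most $5^k$. By linearity, both deviations are at most $4\mathcal N(u)$ for all $u$ in the space, except with probability $4\cdot5^ke^{-x}$.

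The space is closed under squaring. For $|u|\le2$ we therefore have
$$\big|\|u\|_n^2-\|u\|^2\big|\le8\|u\|\sqrt\beta+16\beta,$$
and hence $\big|\|u\|_n-\|u\|\big|\le10\sqrt\beta$.

Take $x=C'(j+1)^3D$, with $C'$ large enough that the union bound over chains and levels is at most $e^{-D}$. For large $C_2$, every increment $u$ at level $j$ then satisfies
$$|(P_n-P)(Yu)|\le\mathrm{pen}_j(u)\le C\big(\|u\|\sqrt{\alpha_j}+\alpha_j\big).$$
Consequently the objective (5) of any candidate lies between $\mathbb E[Yf_J]-2\sum_j\mathrm{pen}_j(f_j-f_{j-1})$ and $\mathbb E[Yf_J]$. Comparing a candidate with the maximizer proves the claim. □

### A.4 The Information Inequality and the Score Bound

Let $\mathrm{kl}(z\|z')$ be the divergence between sign variables with means $z$ and $z'$. Then
$$K(A)=\mathbb E\big[\mathbf 1\{T\in A\}\,\mathrm{kl}(\theta(X)\|\theta_T)\big],$$
and Pinsker's inequality reads $\mathrm{kl}(z\|z')\ge(z-z')^2/2$. With $\psi^*(\beta)=\log\cosh\beta$, direct calculation gives
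$$0\le\mathrm{kl}(z\|\tanh\beta)=\psi(z)-\beta z+\psi^*(\beta). \tag{12}$$
Fix $\lambda>0$ and put $w=\psi^*(\lambda)/\lambda$. On $(0,\infty)$, the ratio $\psi^*(\beta)/\beta^2$ is nonincreasing and $\psi^*(\beta)/\beta$ is nondecreasing. Since $\psi^*(1)>2/5$,
$$\tfrac25\min\{\lambda,1\}\le w\le1,\qquad \psi^*(\lambda v)\ge v^2\psi^*(\lambda)\quad\text{for }|v|\le1. \tag{13}$$

**Lemma A.7** (Cost of one shared score)**.** *Let $z,z'\in[-1,1]$, and let $v$ be $\operatorname{artanh}(z')/\lambda$ clipped to $[-1,1]$. Then*
$$|z|-vz\le\frac{\mathrm{kl}(z\|z')}{\lambda}+w\Big(1-\frac{v^2}2-\frac12\mathbf 1\{|z|<w/2\}\Big).$$

*Proof.* If there is no clipping, then $z'=\tanh(\lambda v)$, and (12) gives
$$\lambda(|z|-vz)=\mathrm{kl}(z\|z')+\big[\lambda|z|-\psi(z)\big]-\psi^*(\lambda v).$$
The bracket is at most $\psi^*(\lambda)$ by (12). If $|z|<w/2$, it is at most $\lambda|z|\le\psi^*(\lambda)/2$. Now apply (13).

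If there is clipping, assume by symmetry that $z'>\tanh\lambda$ and $v=1$. The term multiplied by $w$ is nonnegative, so it suffices to prove $\lambda(|z|-z)\le\mathrm{kl}(z\|z')$. This is immediate if $z\ge0$ or $z'=1$. Otherwise put $\beta=\operatorname{artanh}z'>\lambda$. Two uses of (12) give
$$\mathrm{kl}(z\|z')=\psi(z)+\psi^*(\beta)+\beta|z|\ge2\beta|z|\ge2\lambda|z|.\qquad\square$$

*Proof of (6).* If $n<6D$, then $\rho$ is bounded below by a universal constant, and (6) is trivial for large $C$. Otherwise $\alpha\le1/6$, and $\alpha$ and $\rho$ agree up to universal factors.

Fix $h\in\mathcal H$ with $R(h)\le R^*_{\mathcal H}+\alpha$. Work on the events of Lemmas A.5 and A.6, which fail with probability at most $4e^{-D}\le\delta/2$. Complete the accurate chain to a candidate as follows.

- For $t\in E_0$, let $v(t)$ be the value in Lemma A.7 with $z'=\theta_t$.
- For $t\in A_j$, let $v(t,b)=\mathbb E[h(X)\mid T=t,\ a_{j-1}(X)=b]$.

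Values on null cells are arbitrary. Write $f=f_J$ and
$$\sigma^2=\|f_0\|^2=Q+\sum_{t\in E_0}p_tv(t)^2\ge Q.$$

*Estimation.* Let $1\le j\le J$. The increment $f_j-f_{j-1}$ vanishes on keys in $F_{j-1}$. It is a conditional expectation of $h-a_{j-1}$ on $A_j$, and it equals $a_j-a_{j-1}$ outside $F_j$. Jensen's inequality and (11) give
$$\|f_j-f_{j-1}\|^2\le4e_{j-1}+4e_j\le2^{-j}Q,\qquad \alpha_j\le(j+1)^32^{-j}\sqrt{Q\alpha}.$$
The resulting series in Lemma A.6 converge, so
$$\mathbb E[Y(f-\hat f)]\le C(\sigma\sqrt\alpha+\alpha). \tag{14}$$
It remains to bound $\mathbb E[Y(h-f)]$, which we split over three sets of keys.

*Keys in $E_0$.* Since $h\theta\le|\theta|$, Lemma A.7 bounds their contribution by
$$\frac{K(E_0)}\lambda+w\Big(1-Q-\frac{\sigma^2-Q}2-\frac12P\big(T\in E_0,\ |\theta(X)|<w/2\big)\Big). \tag{15}$$

*Keys in $A_1,\dots,A_J$.* On $A_j$ we have $\mathbb E[h-f\mid T]=0$. Also, $f$ is the best $L_2$ approximation to $h$ there among functions of $(T,a_{j-1})$. Thus $\mathbb E[\mathbf 1\{T\in A_j\}(h-f)^2]\le4e_{j-1}$. By Cauchy–Schwarz and Pinsker,
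$$\mathbb E\big[\mathbf 1\{T\in A_j\}Y(h-f)\big]=\mathbb E\big[\mathbf 1\{T\in A_j\}(h-f)(\theta(X)-\theta_T)\big]\le\sqrt{8e_{j-1}K(A_j)}.$$
Put $\kappa'=\max_jK(A_j)$, with $\kappa'=0$ if $J=0$. By (11), the total contribution is at most
$$10\sqrt{\gamma Q\kappa'}\le\kappa'/\lambda+25\gamma\lambda Q.$$
It is also at most $\sum_j4e_{j-1}\le8\gamma Q$, because both $|h-a_{j-1}|$ and $|f-a_{j-1}|$ integrate to at most $2e_{j-1}$ over $A_j$. Use the first bound for $\lambda\le1$ and the second for $\lambda>1$. By (13) and $\gamma=1/250$, the contribution is at most
$$\kappa'/\lambda+wQ/4. \tag{16}$$

*Keys outside $F_J$.* Here $f=a_J$, so the contribution is at most $2e_J\le C\sigma\sqrt\alpha$.

Each $A_j$ is disjoint from $E_0$, and $|E_0\cup A_j|\le C_1d+k_0$. Hence $K(E_0)+\kappa'\le\kappa$ once the constant in the theorem is at least $C_1+2^{18}$. Adding the three contributions to (14) gives
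$$\mathbb E[Y(h-\hat f)]\le\frac{\kappa+\psi^*(\lambda)}\lambda-\frac{w\sigma^2}2-\frac w4P\big(|\theta(X)|<w/2\big)+C(\sigma\sqrt\alpha+\alpha).$$
Now use $C\sigma\sqrt\alpha\le w\sigma^2/2+C^2\alpha/(2w)$ and $w\le1$ to obtain
$$2\big(R(\hat f)-R^*_{\mathcal H}\big)\le\frac{\kappa+\psi^*(\lambda)}\lambda+\frac{C\alpha}w-\frac w4P\big(|\theta(X)|<w/2\big). \tag{17}$$

The parameter $\lambda$ enters only the analysis. We choose it as a function of $\kappa$ and $\alpha$.

- If $\kappa<\alpha$, take $\lambda=\sqrt\alpha$. The first two terms of (17) are $O(\sqrt\alpha)$.
- If $\alpha\le\kappa<\log2$, take $\lambda=\operatorname{artanh}(2\Phi(\kappa))\ge\sqrt\kappa$. By (12) the first term equals $2\Phi(\kappa)$. By (13) the second is $O(\alpha/\sqrt\kappa)$.
- If $\kappa=\log2$, take $\lambda=1/\alpha$. The first two terms sum to at most $1+C\alpha=2\Phi(\kappa)+C\alpha$.

In each case the first two terms sum to at most $2\Phi(\kappa)+C\alpha/\sqrt{\kappa+\alpha}$. Dropping the last term proves (6). □

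### A.5 Deterministic Output

Suppose that $\mathcal X$ is countable, and fix a score $f$. Draw $N\sim\mathrm{Poisson}(n/2)$ fresh labeled examples. Let $N_x$ count those at $x$, and let $N_x^+$ count those at $x$ with label $+1$. With independent uniform variables $V_x$ on $[0,1]$, define
$$U_x=2^{-N_x}\left[\sum_{i>N_x^+}\binom{N_x}i+V_x\binom{N_x}{N_x^+}\right].$$
Set $g(x)=+1$ if $U_x\le(1+f(x))/2$, and $g(x)=-1$ otherwise. All coins are fixed during training.

**Lemma A.8** (Rounding)**.** *For each fixed $b>0$, with probability at least $1-e^{-D}$,*
$$\mathbb E[Y(f-g)]\le2b\,P(|\theta(X)|<b)+32\alpha/b.$$

*Proof.* Inputs with $|\theta(x)|<b$ contribute at most the first term. Fix $x$ of positive mass with $z=\theta(x)\ge b$, and put $\nu=nP(X=x)/2$.

Given $N_x$, the event $\{U_x\le q\}$ is a Neyman–Pearson test of level $q$ for fair labels against labels of mean $z$. Its power $\pi_{N_x}(q)$ is therefore concave in $q$. Let $\varphi$ be its rejection function and $c$ its likelihood-ratio threshold, and let $L_0,L_1$ be the two likelihoods. If $0<q<1$ and $c>0$, then
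$$q\le c^{-1/2}\sum\varphi\sqrt{L_0L_1},\qquad 1-\pi_{N_x}(q)\le c^{1/2}\sum(1-\varphi)\sqrt{L_0L_1}.$$
Multiplying these inequalities gives
$$q\big(1-\pi_{N_x}(q)\big)\le\frac14\Big(\sum\sqrt{L_0L_1}\Big)^2=\frac14\Big(\frac{1+\sqrt{1-z^2}}2\Big)^{N_x}\le\frac14\Big(1-\frac{z^2}4\Big)^{N_x}.$$
If $c=0$, the power is one and this bound is trivial.

Average over $N_x\sim\mathrm{Poisson}(\nu)$, and write $\pi(q)=\mathbb P(U_x\le q)$ and $\omega=e^{-\nu z^2/8}$. We obtain $q(1-\pi(q))\le\omega^2/4$, so $\pi(\omega/2)\ge1-\omega/2$. Since $\pi$ is concave with $\pi(0)=0$ and $\pi(1)=1$,
$$\pi(q)\ge\min\{q/\omega,\ 1-\omega(1-q)\}.$$

Let $y=\nu bz/8\le\log(1/\omega)$. The concave function $q\mapsto(1-e^{-yq})/(1-e^{-y})$ has slope at most $e^y\le1/\omega$ at zero, and slope at least $e^{-y}\ge\omega$ at one. It lies below both tangents, and hence below $\pi$. At $q=(1+f(x))/2$ this gives
$$\mathbb E\exp\Big(\frac{nb}{32}P(X=x)\,\theta(x)\big(f(x)-g(x)\big)\Big)=e^{yq}\big(1-(1-e^{-y})\pi(q)\big)\le1.$$
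The same moment bound holds when $\theta(x)\le-b$, by exchanging the labels and replacing $U_x$ with $1-U_x$.

Poisson sampling makes the variables $g(x)$ independent. Multiply the moment bounds over all $x$ with $|\theta(x)|\ge b$, using bounded convergence if there are infinitely many. Markov's inequality then bounds the contribution of these inputs by $32D/(nb)$, except with probability $e^{-D}$. □

*Completion of the proof of Theorem 3.1.* For countable $\mathcal X$, round $\hat f$ using the fourth block, and return a constant if $N>n$. The latter event has probability at most $e^{-n/6}\le e^{-D}$. Apply Lemma A.8 with $b=w/8$; the rounding rule itself does not depend on $b$. The last term of (17) cancels the first term of the lemma, and $32\alpha/b$ is absorbed into $C\alpha/w$. The total failure probability is at most $6e^{-D}\le\delta$.

For general $\mathcal X$, let $g_u=+1$ on $\{\hat f\ge u\}$ and $g_u=-1$ elsewhere. Then $\frac12\int_{-1}^1R(g_u)\,du=R(\hat f)$. These classifiers form a class of VC dimension at most one. ERM over them on the fourth block therefore has risk at most $R(\hat f)+C\sqrt{\log(1/\delta)/m}$, except with probability $\delta/2$. □

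### A.6 Proof of Proposition 3.3

We may assume $m\ge2D$, since otherwise the bound is trivial. Apply Lemma A.3 with $q=D$ to half of the inputs. From each anchor $(a,E)$, form the $2^{|E|}$ classifiers that follow $a$ outside $E$ and use one label on each key in $E$. The resulting class has at most $e^{C\Lambda}$ members.

Fix $h$ with $R(h)\le R^*_{\mathcal H}+\Lambda/m$. Except with probability $\delta/2$, some anchor has $P(a\ne h,\ T\notin E)\le C\Lambda/m$. Label each $t\in E$ by a sign of $\theta_t$. Since $h\theta\le|\theta|$, this classifier has risk at most
$$R_0=R^*_{\mathcal H}+\Gamma_{k_0}+C\Lambda/m.$$
Run ERM over the finite class on the other half of the sample. By Bernstein's inequality and a union bound, except with probability $\delta/2$, every member $g$ has empirical risk within $C(\sqrt{R(g)\Lambda/m}+\Lambda/m)$ of $R(g)$. Solving the resulting quadratic inequality gives $R(\hat g)\le R_0+C(\sqrt{R_0\Lambda/m}+\Lambda/m)$, which implies the claim. □

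## B PROOFS OF THE LOWER BOUNDS

We use the classical method of random signs (Devroye et al., 1996). The distribution $P$ is drawn at random, and averaging over this draw yields a fixed distribution with the stated failure probability. Put $z=2\Phi(\kappa)$.

**Hidden backgrounds.** On $N$ equally likely inputs, set $\theta(x)=z\zeta_x$, where the $\zeta_x$ are independent uniform signs. Given the sample and the learner's coins, the signs at unobserved inputs remain independent and uniform. Hoeffding's inequality gives
$$\mathbb P\Big\{\frac1N\sum_x\zeta_x\hat f(x)>\frac mN+u\Big\}\le e^{-Nu^2/2}. \tag{18}$$
Thus the learner's correlation with the label on these inputs is at most $o(1)$ in probability as $N\to\infty$. The classifier $\zeta$ has correlation $z$. Any key whose mass lies on these inputs satisfies
$$I(Y;X\mid T=t)=\psi(z)-\psi(\theta_t)\le\kappa. \tag{19}$$

*Proof of Theorem 3.2(a).* Put all mass on $N$ inputs shattered by $\mathcal H$. Then $R^*_{\mathcal H}=(1-z)/2$. Apply (18) and (19) with $N$ large. □

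*Proof of Theorem 3.2(b).* Use one countably infinite key and $k=d-1$ singleton keys $x_1,\dots,x_k$. Let $\mathcal H$ contain all classifiers, so that $\mathrm{VC}_T(\mathcal H)=d$. Set
$$\bar z=2\Phi(\bar\kappa),\qquad y=\frac{\max\{z,\bar z\sqrt\rho\}}{\sqrt{\bar z}},\qquad \eta=\frac{1-\sqrt{\bar z}}2,\qquad p=\frac{c_1\rho}{y^2},$$
where $c_1>0$ is small in terms of $\bar\kappa$. Then $y^2\le\bar z<1$, $z\le(1-2\eta)y$, and $p\le c_1/\bar z\le1/2$. By (3), $y$ and $\sqrt{\kappa+\rho}$ agree up to factors depending only on $\bar\kappa$.

Put mass $1-p$ on hidden backgrounds in the infinite key. Put mass $p/k$ on each $x_i$, with $\theta(x_i)=y\tau_i$ for further independent uniform signs $\tau_i$. Singleton keys discard no information, so $I(Y;X\mid T)\le\kappa$.

Let $W=k^{-1}\sum_i\tau_i\hat f(x_i)$. By (18), on the event $\{W\le\eta\}$ and outside an event whose probability vanishes as $N\to\infty$,
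$$2\big(R(\hat f)-R^*_{\mathcal H}\big)\ge(1-p)z+py(1-\eta)-o(1)\ge z+\frac{c_1\eta\rho}y-o(1).$$
It therefore suffices to prove $\mathbb P(W\le\eta)\ge2\delta$ for every $N$.

Let $\mathbb P$ be the joint law of the signs, the sample, and the learner's coins. Let $\mathbb P_0$ be the same law with fair labels at $x_1,\dots,x_k$. Both $\mathrm{kl}(y\|0)$ and $\mathrm{kl}(0\|y)$ are at most $y^2/(1-\bar z)$. So both divergences between $\mathbb P$ and $\mathbb P_0$ are at most
$$B=\frac{mpy^2}{1-\bar z}=\frac{c_1\big(d+\log(1/\delta)\big)}{1-\bar z}.$$
Under $\mathbb P_0$, the signs $\tau_i$ are independent of $\hat f$. Hence $\mathbb P_0(W\le0)\ge1/2$ and $\mathbb E_0e^{uW}\le e^{u^2/(2k)}$.

Suppose first that $d\ge\log(1/\delta)$, so that $d+\log(1/\delta)\le4k$. The variational formula for divergence gives $u\,\mathbb EW\le B+u^2/(2k)$ for all $u>0$. Thus $\mathbb EW\le\sqrt{2B/k}\le\eta/2$ for small $c_1$. Markov's inequality for $1+W\ge0$ yields $\mathbb P(W\le\eta)\ge\eta/3$.

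Suppose instead that $d<\log(1/\delta)$. Then $B\le\frac14\log(1/\delta)$ for small $c_1$. Data processing gives
$$B\ge\tfrac12\log\frac1{\mathbb P(W\le0)}-\log2,$$
so $\mathbb P(W\le0)\ge\sqrt\delta/4$.

In both cases $\mathbb P(W\le\eta)\ge2\delta$ whenever $\delta\le\min\{\eta/6,1/64\}$. □

*Proof of Theorem 3.2(c).* Take $d$ countably infinite keys and all classifiers. Split the hidden backgrounds equally among the keys, and use $z=1$. Each key has $K(\{t\})\le(\log2)/d$, so $\kappa_k\le(k/d)\log2$. For every $m$, (18) makes the excess risk arbitrarily close to $1/2$ with probability arbitrarily close to one. For large $m$ this contradicts (6) at $\kappa=(k/d)\log2$, since $\Phi((k/d)\log2)<1/2$. □
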